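\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[First passage of empirical measure in $\infty$-Wasserstein distance]
{On the first time the empirical measure is close to the true distribution
in $\infty$-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We draw independent samples from a probability measure on $\R^d$ and stop at
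the first time $\tau(r)$ at which the empirical measure is within
$\infty$-Wasserstein distance $r$ of it. We show that $\tau(r)$ is governed by
three isoperimetric exponents $a_1\ge a_2\ge a_3$ of the measure. A sample size
fixed in advance has to be $r^{-a_1+o(1)}$. In contrast,
$\log\tau(r)/\log(1/r)$ converges in law to the uniform distribution on
$[a_3,a_2]$, and $\EE\tau(r)=r^{-(a_1+a_2)/2+o(1)}$. We compute the exponents
for one dimensional densities with finitely many zeros, and in every dimension
for smooth densities with interior zeros of finite order, with no regularity
assumption on the zero set.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d. samples from a probability measure $\nu$ on
$\R^d$, and let $\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ be their empirical
measure. We measure the error of $\nu_n$ by the $\infty$-Wasserstein distance
$$
\cW_n:=W_\infty(\nu,\nu_n)=\inf_{\pi}\ \mathrm{esssup}_{\pi}|x-y|,
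$$
where $\pi$ runs over the couplings of $\nu$ and $\nu_n$. A rate of convergence
tells us how large $n$ must be chosen, before sampling, to make $\cW_n\le r$
likely. This paper asks how many samples are needed if we may watch the error
and stop as soon as it is small. That is, we study
$$
\tau(r):=\min\{n\ge1:\ \cW_n\le r\}\qquad\text{as } r\to0 .
$$

\subsection{Motivation and Related Work}

Liu, Liu and Lu \cite{LLL} considered densities on $(0,1)$ that vanish at
finitely many points, to orders $k_1\ge\dots\ge k_N$. They proved that
$\cW_n\le C(\log n/n)^{1/(2k_1+2)}$ with high probability. Only the flattest
zero enters this bound, and it enters because the surplus of samples on one
side of it has to be carried across. They also pointed out that $\cW_n$ does
not tend to zero for the uniform distribution on
$(0,\frac13)\cup(\frac23,1)$, since the two intervals need not receive equally
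many samples.

In that example, however, the difference of the two counts is a simple random
walk. It vanishes infinitely often, and $\cW_n\to0$ along those times. This
suggests that a zero of the density can be neutralized by waiting. In view of
P\'olya's theorem, one may hope to neutralize two zeros but not three. We prove
a quantitative form of this statement for general measures.

For a fixed sample size, much is known. For the uniform distribution on a cube,
$\cW_n$ is of order $(\log n)^{3/4}n^{-1/2}$ when $d=2$, by Leighton and Shor
\cite{LS}, and of order $(\log n/n)^{1/d}$ when $d\ge3$, by Shor and Yukich
\cite{SY}. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} extended these rates to
densities bounded from above and below. Cheng, Otto, Palmieri and Wachtel
\cite{COPW} recently obtained the leading order term for the uniform
distribution on the square. The one dimensional theory is developed by Bobkov
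and Ledoux \cite{BL}.

Among results on the whole sequence $(\nu_n)$, the closest one that we know is
due to Hjort and Fenstad \cite{HF}. They showed that the \emph{last} time at
which a regular estimator, or the empirical distribution function, has error at
least $r$ has a limit law after multiplication by $r^2$. We are not aware of
earlier work on the first time $\tau(r)$.

\subsection{Main Results}

Throughout, the support $K$ of $\nu$ is compact, connected, and not a single
point. For $A\subset K$ let $A^r=\{x\in K:\dist(x,A)\le r\}$, and let
$\partial_rA=A^r\cap(K\setminus A)^r$ be the boundary layer of $A$. With
$B(x,r)=\{y\in K:|y-x|\le r\}$, define
$$
m(r)=\inf_{x\in K}\nu(B(x,r)),\qquad
S_j(r)=\sup_{A_0,\dots,A_j}\ \min_{0\le i\le j}
\frac{\nu(A_i)}{\nu(\partial_rA_i)^2},
$$
where the supremum is over $j+1$ disjoint nonempty Borel subsets of $K$. Let
$$
T_j(r)=\max\{S_j(r),\,1/m(r)\}.
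$$
The ratio $\nu(A)/\nu(\partial_rA)^2$ is the sample size at which a fluctuation
$\sqrt{\nu(A)/n}$ fits into the boundary layer of $A$. So $T_j$ is the time
scale of the $j$-th worst bottleneck of $\nu$. These quantities are analogues
of the multiway isoperimetric constants of graphs \cite{DHJ,LOT}.

\begin{theorem}\label{main}
Assume that there are finite numbers $a_1,a_2,a_3$ such that
\begin{equation}\label{H}
T_j(r)=r^{-a_j+o(1)}\quad\text{as } r\to0,\qquad j=1,2,3 .
\end{equation}
Then $a_1\ge a_2\ge a_3\ge1$, and the following hold as $r\to0$.
\begin{enumerate}
\item If $b>a_1$, then $\PP(\cW_n\le r\text{ for all }n\ge r^{-b})\to1$.
If $0<b<a_1$, then $\max_{n\le r^{-b}}\PP(\cW_n\le r)\to0$.
\item $\log\tau(r)/\log(1/r)$ converges in law to the uniform distribution on
$[a_3,a_2]$, understood as a point mass if $a_2=a_3$.
\item $\EE\tau(r)=r^{-(a_1+a_2)/2+o(1)}$. Moreover, for $a_2<b<a_1$,
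$$\PP(\tau(r)>r^{-b})=r^{(b-a_2)/2+o(1)}.$$
\item Almost surely,
$$
\liminf_{n\to\infty}\frac{\log(1/\cW_n)}{\log n}=\frac1{a_1},\qquad
\limsup_{n\to\infty}\frac{\log(1/\cW_n)}{\log n}=\frac1{a_3}.
$$
\end{enumerate}
\end{theorem}

\begin{rem}
The measure $\nu$ need not have a density, and it need not be doubling.
Assumption \eqref{H} only asks that the exponents exist and are finite.
\end{rem}

We next compute the exponents, first in the setting of \cite{LLL}. The orders
of the zeros need not be integers, and the density may be unbounded.

\begin{theorem}\label{oneD}
Let $\nu$ have a density $\rho$ on $(0,1)$. Let $x_1,\dots,x_N\in(0,1)$ be
distinct, $N\ge1$, and let $k_1\ge\dots\ge k_N>0$. Assume that $\rho(x)$ is
comparable to $|x-x_i|^{k_i}$ in a neighborhood of each $x_i$, and that $\rho$
has a positive lower bound outside these neighborhoods. Put $k_i=0$ for $i>N$.
Then, for $j=1,2,3$ and small $r$, $T_j(r)$ is comparable to $r^{-a_j}$, where
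$$
a_j=\max\{k_1+1,\ 2k_j+2\}.
$$
\end{theorem}

In higher dimensions the zero set can have crossings, cusps and infinitely many
components. It turns out that only the largest order of vanishing, and the
orders along the walls that disconnect the domain, matter. For a smooth
$\rho$, let $\ord(x)$ be the least $|\alpha|$ with $\partial^\alpha\rho(x)\ne0$.

\begin{theorem}\label{highD}
Let $d\ge2$, and let $\nu$ have a density $\rho\in C^\infty([0,1]^d)$ that is
positive on the boundary of the cube. Assume that $\rho$ has at least one zero,
and no zero of infinite order. Let $k_*=\max_x\ord(x)$, and let $k_j$ be the
least integer $k\ge0$ for which $\Omega_k=\{x:\ord(x)\le k\}$ has at most $j$
connected components. Then, for $j=1,2,3$ and small $r$, $T_j(r)$ is comparable
to $r^{-a_j}$, where
$$
a_j=\max\{k_*+d,\ 2k_j+2\}.
$$
\end{theorem}

We sketch the proofs. The event $\cW_n\le r$ imposes one constraint on
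$\nu_n-\nu$ for every subset of $K$. The main step for Theorem \ref{main} is to
show that after time $T_j$ all these constraints follow, with overwhelming
probability, from constraints on the cells of one deterministic partition with
at most $j$ cells. We find this partition by a greedy selection from R\"acke's
hierarchical decomposition of a graph \cite{R}. After time $T_3$ we therefore
only have to follow a random walk in dimension at most two. Strong
approximation and time inversion turn this into the problem of hitting a small
segment with planar Brownian motion, and the uniform law comes from the
logarithmic hitting probabilities of Spitzer \cite{Sp}. Before time $T_3$, three
constraints are active, and transience prevents success.

Theorem \ref{oneD} is proved directly. For Theorem \ref{highD} we factor $\rho$
along lines and use a weighted version of the slicing argument of Gagliardo and
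Nirenberg.

The case of zeros of equal order already shows three different behaviors.

\begin{Corollary}\label{cor}
In Theorem \ref{oneD}, suppose that all $N$ zeros have order $k\ge1$. A fixed
sample size must then be $r^{-2(k+1)+o(1)}$, whatever $N$ is. On the other hand,
$$
\frac{\log\tau(r)}{(k+1)\log(1/r)}\ \longrightarrow\
\begin{cases}
1,&N=1,\\
\text{Uniform}[1,2],&N=2,\\
2,&N\ge3,
\end{cases}
\qquad\text{in law}.
$$
If $N=1$, then $\EE\tau(r)=r^{-3(k+1)/2+o(1)}$.
\end{Corollary}

\subsection{Discussion}

The rule $\tau(r)$ requires knowing $\nu$, so it concerns the discretization of
a given distribution by sampling. In that setting the gain can be as large as
possible. Any $n$ equally weighted points within distance $r$ of $\nu$ satisfy
$n\ge1/m(2r)$, by Lemma \ref{basic}. Hence, if $k_1\ge2k_2+1$ in Theorem
\ref{oneD}, no deterministic choice of points has a better exponent than the
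stopped i.i.d. sample.

Theorem \ref{main}(4) shows that the exponent $1/(2k_1+2)$ of \cite{LLL}
describes the slow end of an almost sure oscillation. The fast end depends on
the third flattest zero. The extension of the fixed sample size rate to higher
dimensions was left open in \cite{LLL}. For the densities of Theorem
\ref{highD}, our results give the exponent $1/\max\{k_*+d,2k_1+2\}$. For example,
if $d=2$ and $\rho$ vanishes to second order exactly on two disjoint circles,
then a fixed sample size has exponent $6$, while the exponent of $\tau(r)$ is
asymptotically uniform on $[4,6]$.

Section 2 fixes notation and collects the tools. Theorems \ref{main},
\ref{oneD} and \ref{highD} are proved in Sections 3.1, 3.2 and 3.3.

\section{Preliminaries and notations}

\subsection{Notations}

We write $\Delta_n=\nu_n-\nu$, $\tau=\tau(r)$ and $L=\log(1/r)$, and $r$ is
always sufficiently small. A quantity, or an event, is \emph{negligible} if it,
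or its probability, is $O(r^q)$ for every $q$. The constants in $\lesssim$,
$\gtrsim$ and $\asymp$ do not depend on $r$ or on the sets $A_i$ being tested.
Boundaries of subsets of $K$ are taken relative to $K$. A family of sets is
\emph{laminar} if any two of its members are nested or disjoint.

Clearly $T_1\ge T_2\ge T_3\ge1/m$. Since $K$ is connected, it contains
$\gtrsim1/r$ disjoint balls $B(x,r)$, so $m(r)\lesssim r$. This gives
$a_1\ge a_2\ge a_3\ge1$.

\subsection{Useful lemmas}

\begin{lemma}\label{basic}
Let $A$ be a Borel set with $\emptyset\ne A\subsetneq K$.
\begin{enumerate}
\item $\partial_rA\supset B(x,r)$ for every boundary point $x$ of $A$, and
$\nu(\partial_rA)\ge m(r)$.
\item If $\cW_n\le r$, then $|\Delta_n(A)|\le\nu(\partial_rA)$ and
$n\ge1/m(2r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion is immediate, and a boundary point exists because $K$ is
connected. For (2), take an optimal coupling $(Y,Y')$ with $Y\sim\nu$ and
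$Y'\sim\nu_n$. If exactly one of $Y,Y'$ lies in $A$, then $Y\in\partial_rA$.
Moreover, each $x\in K$ is within distance $r$ of a sample point, and the mass
of that point, which is at least $1/n$, comes from $B(x,2r)$.
\end{proof}

In a graph with positive edge capacities, let $c(A)$ be the total capacity of
the edges with exactly one endpoint in $A$. For a function $f$ on the vertices,
let $f(A)=\sum_{v\in A}f(v)$.

\begin{lemma}[R\"acke \cite{R}; see also \cite{HHR}]\label{racke}
For every finite connected graph with vertex set $V$ and positive capacities,
there is a laminar family $\cF$ of at most $2|V|$ nonempty proper subsets of $V$
with the following property. If $f(V)=0$ and $|f(F)|\le c(F)$ for all
$F\in\cF$, then
$$
|f(A)|\le C_0\log^3(2|V|)\,c(A)\qquad\text{for all } A\subset V .
$$
The constant $C_0$ is absolute.
\end{lemma}

R\"acke's theorem provides a tree with leaf set $V$, in which the edge above a
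cluster $F$ has capacity $c(F)$. Any demands between leaves that can be routed
in the tree can be routed in the graph with congestion $O(\log^3|V|)$. The
hypothesis of the lemma says that $f$ can be routed in the tree, and the
conclusion bounds the resulting flow across the cut $A$.

\begin{lemma}[Koml\'os--Major--Tusn\'ady \cite{KMT}; see also \cite{CL}]
\label{kmt}
Fix $q>0$, and let $\cP$ be a Borel partition of $K$ into at most four cells.
The samples can be coupled with a continuous centered Gaussian process
$(G_t(P))_{t\ge0,\,P\in\cP}$ with
$$
\EE\, G_s(P)G_t(P')=\min(s,t)\big(\nu(P\cap P')-\nu(P)\nu(P')\big),
$$
in such a way that, outside an event that is negligible uniformly in $\cP$,
$$
\big|\lceil t\rceil\Delta_{\lceil t\rceil}(P)-G_t(P)\big|\le L^3
\qquad\text{for all } P\in\cP,\ 0<t\le r^{-q}.
$$
\end{lemma}

Indeed, represent the cells by subintervals of $[0,1]$. The cited theorem
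approximates the unnormalized uniform empirical process by a Kiefer process,
simultaneously for all $n\le H$, with error at most $(C\log H+x)\log H$ outside
an event of probability $Ce^{-x/C}$. Take $H=\lceil r^{-q}\rceil$ and
$x=L^{3/2}$. The event that $G$ oscillates by more than $L$ on one of the first
$H$ unit time intervals is also negligible.

By time inversion, $\widehat G_s:=sG_{1/s}$ has the same law as $G$. Note that
$\widehat G_{1/n}$ approximates $\Delta_n$. The estimates on Brownian motion that
we need are classical; compare \cite{DE,Sp}.

\begin{lemma}\label{bm}
Let $Z$ be a standard Brownian motion in $\R^j$ started at $0$.
\begin{enumerate}
\item If $j=3$, then
$\PP(|Z_s|\le\eta\text{ for some }s\ge s_0)\le\eta/\sqrt{s_0}$.
\item Let $j=2$, $0<\alpha<\beta<\gamma$ and $\eta=r^{\gamma/2+o(1)}$. Let $E$ be
the disc of radius $\eta$ about $0$, or one of its diameters. Then
$$
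\PP\big(Z_s\in E\text{ for some }s\in[r^\beta,r^\alpha]\big)\to
\frac{\beta-\alpha}{\gamma-\alpha}.
$$
\item Let $j=1$. The probability that $Z$ has no zero in $[s_0,s_1]$ is at most
$\sqrt{s_0/s_1}$. If $0<z\le\sqrt t$ and $0\le\mu\le1/\sqrt t$, then
$$\PP(z+Z_s-\mu s>0\text{ for all }s\le t)\gtrsim z/\sqrt t.$$
\end{enumerate}
\end{lemma}

\begin{proof}
The probability in (1) is
$\EE\min(1,\eta/|Z_{s_0}|)\le\eta\sqrt{2/(\pi s_0)}$.

For (2), with probability tending to one,
$r^{\beta/2}/L\le|Z_{r^\beta}|\le r^{\beta/2}L$, the path reaches radius
$r^{\alpha/2}/L$ during $[r^\beta,r^\alpha/2]$, and it does not reach radius
$r^{\alpha/2}L$ before time $r^\alpha$. Starting from $x$, the probability of
reaching radius $\eta$ before radius $R$ is $\log(R/|x|)/\log(R/\eta)$. Taking
$R=r^{\alpha/2}L^{\pm1}$ proves the claim for the disc. It also gives the same
limit for the disc of radius $\eta/L$ and the time interval
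$[r^\beta,r^\alpha/2]$. During the time $\eta^2/L$ after hitting that smaller
disc, with probability tending to one, $Z$ meets any given line through $0$ and
moves by less than $\eta/2$. This proves the claim for a diameter.

The first probability in (3) is $\frac2\pi\arcsin\sqrt{s_0/s_1}$. For the second,
integrate the first passage density
$z(2\pi s^3)^{-1/2}e^{-(z-\mu s)^2/(2s)}$ over $t\le s\le2t$.
\end{proof}

We also use Bernstein's inequality, in the form
\begin{equation}\label{bern}
\PP(|\Delta_n(A)|>t)\le2\exp\Big(-\frac{nt^2}{2\nu(A)+2t/3}\Big).
\end{equation}

\section{First passage of empirical measure}

\subsection{Proof of Theorem \ref{main}}

Assume \eqref{H}, and put $h=r/14$ and $\ep=L^{-4}$. We first give a sufficient
and a necessary condition for $\cW_n\le r$.

\begin{lemma}\label{suff}
Let $j\in\{1,2,3\}$. There are a deterministic partition $\cP$ of $K$ into at
most $j$ Borel sets of positive measure, and numbers
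$c(P)\ge\nu(\partial_hP)$, $P\in\cP$, each at most the sum of the others, such
that for every $b>a_j$ the sum
$$
\sum_{n\ge r^{-b}}\PP\big(\cW_n>r,\ \text{and }
|\Delta_n(P)|\le\ep\,c(P)\text{ for all }P\in\cP\big)
$$
is negligible.
\end{lemma}

\begin{proof}
Write $T=T_j(h)$.

\textbf{\emph{Step 1:}} We pass to a graph. Let $V\subset K$ be a maximal set
with mutual distances greater than $2h$. Its Voronoi cells $Q_v$, with ties
broken in a fixed order, partition $K$ and satisfy
$B(v,h)\subset Q_v\subset B(v,2h)$. Thus $p_v:=\nu(Q_v)\ge m(h)\ge1/T$ and
$|V|\le T$. Join $u\ne v$ by an edge of capacity $p_u+p_v$ if $|u-v|\le5h$. All
degrees are at most $6^d$. We identify a subset of $V$ with the union of its
cells.

If $Q_u$ meets $\partial_hA$, then $u$ has a neighbor on the other side of the
cut $A$. Hence
\begin{equation}\label{cut}
c(A)\ge\nu(\partial_hA)\ge1/T\qquad\text{for }\emptyset\ne A\subsetneq V .
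\end{equation}
In particular the graph is connected.

We claim that $\cW_n\le r$ whenever
\begin{equation}\label{hall}
|\Delta_n(Q_v)|\le\frac{p_v}2\ \text{ for all }v\in V,\qquad
|\Delta_n(A)|\le\frac{c(A)}{2\cdot6^d}\ \text{ for all }A\subset V .
\end{equation}
Given $A$, let $A'$ and $A''$ be the sets of vertices at graph distance exactly
one and two from $A$. Every edge leaving $A\cup A'$ joins $A'$ to $A''$, so
$c(A\cup A')\le6^d(\nu(A')+\nu(A''))$. By \eqref{hall},
$$
\Delta_n(A)=\Delta_n(A\cup A')-\Delta_n(A')\le\nu(A')+\nu(A'').
$$
Thus $\nu_n(A)\le\nu(A\cup A'\cup A'')$ for all $A$. By the weighted form of
Hall's theorem, the cell masses of $\nu_n$ and $\nu$ can be coupled within graph
distance two. So $\cW_n\le2h+10h+2h=r$.

\textbf{\emph{Step 2:}} We construct $\cP$. Take $\cF$ from Lemma \ref{racke}
and go through its members in order of nondecreasing $c(F)$, selecting some of
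them. The sets selected so far generate a partition of $V$ into atoms,
initially $\{V\}$.

The current set $F$ splits at most one atom. To see this, count $V$ as selected.
By laminarity, the atoms have the form $F'\setminus\bigcup F''$, where $F'$ is
selected and $F''$ runs over the selected proper subsets of $F'$. Such an atom
is contained in $F$ or disjoint from $F$, unless $F'$ is the smallest selected
set containing $F$.

We select $F$ if it splits an atom into two parts that both have measure greater
than $9Tc(F)^2$. Each selection adds exactly one atom.

Suppose that a $j$-th member of $\cF$ is selected. At that moment there are
$j+1$ atoms. Each atom $P$ was created by the selection of some $F$, so
$\nu(P)>9Tc(F)^2$. Every edge leaving $P$ crosses one of the at most three
members selected up to and including $F$, so $c(P)\le3c(F)$. By \eqref{cut}, all
$j+1$ atoms satisfy $\nu(P)>T\nu(\partial_hP)^2$. This contradicts
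$T\ge S_j(h)$.

Hence at most $j-1\le2$ members are selected, and the final partition $\cP$ has
at most $j$ cells. Their cut capacities $c(P)$ satisfy the stated inequalities,
by \eqref{cut} and the symmetry and subadditivity of cuts.

For every $F\in\cF$ there are a union $U_F$ of cells of $\cP$ and a set $R_F$
such that
\begin{equation}\label{dec}
\mathbf 1_F=\mathbf 1_{U_F}\pm\mathbf 1_{R_F},\qquad c(U_F)\le2c(F),\qquad
\nu(R_F)\le9Tc(F)^2 .
\end{equation}
If $F$ was selected or split no atom, take $U_F=F$ and $R_F=\emptyset$.
Otherwise let $R_F$ be the lighter part of the atom that $F$ split, and let
$U_F=F\triangle R_F$. Then $U_F$ is a union of atoms present when $F$ was
examined. So every edge leaving $U_F$ crosses one of at most two members
selected before $F$, which gives $c(U_F)\le2c(F)$.

\textbf{\emph{Step 3:}} We bound the probability. By \eqref{bern}, \eqref{cut}
and \eqref{dec}, outside an event of probability at most
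$6T\exp(-n\ep^2/(20T))$ we have
$$
|\Delta_n(Q_v)|\le p_v/2\ \ (v\in V),\qquad
|\Delta_n(R_F)|\le\ep\,c(F)\ \ (F\in\cF).
$$
The sum of these probabilities over $n\ge r^{-b}$ is negligible, since $b>a_j$.

Suppose in addition that $|\Delta_n(P)|\le\ep c(P)$ for all $P\in\cP$. Because
$\cP$ has at most three cells, $U_F$ is $\emptyset$, $V$, a cell, or the
complement of a cell. Hence $|\Delta_n(U_F)|\le\ep c(U_F)$, and \eqref{dec} gives
$|\Delta_n(F)|\le3\ep c(F)$ for all $F\in\cF$. By Lemma \ref{racke},
$$
|\Delta_n(A)|\le3C_0\ep\log^3(2T)\,c(A)\qquad\text{for all }A\subset V.
$$
As $\ep\log^3(2T)\to0$, condition \eqref{hall} holds, and $\cW_n\le r$.
\end{proof}

\begin{lemma}\label{nec}
Let $j\in\{1,2,3\}$ and $0<b<a_j$. The samples can be coupled with a standard
Brownian motion $Z$ in $\R^j$ such that, outside a negligible event, every
$n\le r^{-b}$ with $\cW_n\le r$ satisfies
$$
|Z_{1/n}|\le\eta_j:=10L^3\,T_j(2r)^{-1/2}=r^{a_j/2+o(1)} .
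$$
\end{lemma}

\begin{proof}
If $1/m(2r)>r^{-b}$, there is no such $n$, by Lemma \ref{basic}. Otherwise
$T_j(2r)=S_j(2r)$. Choose disjoint sets $A_0,\dots,A_j$ with
$$
\nu(A_i)\ge\tfrac12T_j(2r)w_i^2,\qquad w_i:=\nu(\partial_{2r}A_i),
$$
labeled so that $A_0$ is the heaviest. Apply Lemma \ref{kmt} to $A_1,\dots,A_j$
and the complement of their union. The process
$Y_s=(\widehat G_s(A_i)/\sqrt{\nu(A_i)})_{i=1}^j$ is a Brownian motion with
covariance matrix $I-vv^{\mathsf T}$, where $v_i=\sqrt{\nu(A_i)}$ and
$|v|^2\le\frac34$. So $Z=(I-vv^{\mathsf T})^{-1/2}Y$ is standard, and
$|Z|\le2|Y|$.

If $\cW_n\le r$, then Lemma \ref{basic} gives $|\Delta_n(A_i)|\le w_i$ and
$1/n\le m(2r)\le w_i$. Hence $|\widehat G_{1/n}(A_i)|\le w_i+L^3/n\le2L^3w_i$,
and $|Z_{1/n}|\le4\sqrt6\,L^3T_j(2r)^{-1/2}\le\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{\emph{Step 1:}} We prove (1). For $j=1$ the partition in Lemma
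\ref{suff} is $\{K\}$, and $\Delta_n(K)=0$. Therefore
\begin{equation}\label{fixed}
\sum_{n\ge r^{-b}}\PP(\cW_n>r)\quad\text{is negligible for } b>a_1 .
\end{equation}
For $b<a_1$ and $n\le r^{-b}$, use Lemma \ref{nec} with $j=1$ and
$\PP(|Z_{1/n}|\le\eta_1)\le\eta_1\sqrt n\le r^{(a_1-b)/2+o(1)}$.

\textbf{\emph{Step 2:}} We bound $\tau$ from below. Lemma \ref{nec} with $j=3$
and Lemma \ref{bm}(1) give
\begin{equation}\label{early}
\PP(\tau\le r^{-b})\le r^{(a_3-b)/2+o(1)}\qquad\text{for } 0<b<a_3 .
\end{equation}
Next let $0<\alpha<a_3<b<a_2$. By \eqref{early}, $\PP(\tau\le r^{-\alpha})\to0$.
If $r^{-\alpha}<\tau\le r^{-b}$, then, outside a negligible event, the planar
Brownian motion of Lemma \ref{nec} visits the disc of radius $\eta_2$ during
$[r^b,r^\alpha]$. Applying Lemma \ref{bm}(2) and letting $\alpha\uparrow a_3$, we
get
\begin{equation}\label{limsup}
\limsup_{r\to0}\PP(\tau\le r^{-b})\le\frac{b-a_3}{a_2-a_3}.
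\end{equation}

\textbf{\emph{Step 3:}} We bound $\tau$ from above. Let $j\in\{2,3\}$ and
$a_j<\alpha<\beta<b$, and take $\cP$ from Lemma \ref{suff}. If $\cP=\{K\}$, then
$\tau\le r^{-b}$ outside a negligible event. Otherwise
$c(P)\ge m(h)\ge1/T_j(h)$, so $L^3r^\alpha\le\ep c(P)/2$ for all $P\in\cP$.
Apply Lemma \ref{kmt} to $\cP$, and let
$$
\mathcal R=\Big\{x\in\R^{\cP}:\ \sum_Px_P=0,\ \
|x_P|\le\tfrac\ep2\,c(P)\text{ for all }P\Big\}.
$$
Suppose that $\widehat G_s\in\mathcal R$ for some $s\in[r^\beta,r^\alpha]$, and
put $n=\lceil1/s\rceil$. Outside a negligible event,
$|\Delta_n(P)|\le|\widehat G_s(P)|+L^3s\le\ep c(P)$ for all $P$, and then Lemma
\ref{suff} gives $\tau\le n\le r^{-b}$.

Equip the hyperplane $\sum_Px_P=0$ with the norm
$\|x\|^2=\sum_Px_P^2/\nu(P)$. In this Euclidean space $\widehat G$ is a standard
Brownian motion, of dimension $|\cP|-1$. If $|\cP|=2$, it misses
$0\in\mathcal R$ during $[r^\beta,r^\alpha]$ with probability at most
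$r^{(\beta-\alpha)/2}$, by Lemma \ref{bm}(3). Taking $j=2$, and letting
$\alpha\downarrow a_2$ and $\beta\uparrow b$, we obtain
\begin{equation}\label{late}
\PP(\tau>r^{-b})\le r^{(b-a_2)/2+o(1)}\qquad\text{for } b>a_2 .
\end{equation}

Now take $j=3$ and $a_3<b<a_2$. It remains to treat $\cP=\{P_1,P_2,P_3\}$. Write
$c_i=c(P_i)$. By the definition of $S_2$, one cell, say $P_1$, satisfies
$\nu(P_1)\le T_2(h)c_1^2$. With $\theta=c_1/(c_2+c_3)\le1$, the vector
$x=\frac\ep2(c_1,-\theta c_2,-\theta c_3)$ lies in $\mathcal R$, and
$$
\|x\|\ge\tfrac\ep2\,T_2(h)^{-1/2}=r^{a_2/2+o(1)} .
$$
The set $\mathcal R$ contains the segment $[-x,x]$, so Lemma \ref{bm}(2) applies.
Whatever the number of cells, we conclude that
$$
\liminf_{r\to0}\PP(\tau\le r^{-b})\ge\frac{\beta-\alpha}{a_2-\alpha}.
$$
Let $\alpha\downarrow a_3$ and $\beta\uparrow b$. Together with \eqref{early},
\eqref{limsup} and \eqref{late}, this proves (2).

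\textbf{\emph{Step 4:}} We prove (3). Let $a_2<b<a_1$. In view of \eqref{late},
we need a lower bound on $\PP(\tau>r^{-b})$. Fix $0<\alpha<a_2$ so close to $a_2$
that $\alpha+a_1>2a_3$, and put $n_0=\lfloor r^{-\alpha}\rfloor$ and
$z=\sqrt{n_0}/L$.

Since $a_1>a_3$, we have $T_1(2r)=S_1(2r)$. So there is a set $A$ with
$$
\tfrac12T_1(2r)w^2\le\nu(A)\le\tfrac12,\qquad
w:=\nu(\partial_{2r}A)\ge1/T_3(2r).
$$
With $\sigma^2=\nu(A)(1-\nu(A))$ and $\mu=w/\sigma$, this gives
$$
n_0\sigma^2\ge r^{-(\alpha+a_1-2a_3)+o(1)},\qquad \mu\le r^{a_1/2+o(1)} .
$$
In particular $L^3+n_0w\le\sigma z$ and $\mu\le r^{b/2}$. Since
$n_0\sigma^2\to\infty$, the central limit theorem shows that
$|n_0\Delta_{n_0}(A)|\ge2\sigma z$ with probability tending to one. By (2), this
event and $\{\tau>n_0\}$ occur together with probability bounded away from zero.

Condition on first $n_0$ samples for which both occur, and suppose that
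$\Delta_{n_0}(A)>0$; the other sign is treated in the same way. Apply Lemma
\ref{kmt} to the later samples. We get a standard Brownian motion $Z$ such that,
outside a negligible event,
$$
n\Delta_n(A)-nw\ge\sigma\big(z+Z_{n-n_0}-\mu(n-n_0)\big)
\qquad\text{for } n_0<n\le r^{-b}.
$$
If the right side stays positive, then $\tau>r^{-b}$ by Lemma \ref{basic}(2). So
Lemma \ref{bm}(3) yields
$\PP(\tau>r^{-b})\gtrsim zr^{b/2}=r^{(b-\alpha)/2+o(1)}$. Letting
$\alpha\uparrow a_2$ proves the tail estimate.

For the lower bound on the mean, use $\EE\tau\ge r^{-b}\PP(\tau>r^{-b})$ and let
$b\uparrow a_1$. The probability is estimated as above if $a_1>a_2$, and by (2)
if $a_1=a_2$.

For the upper bound, fix $\delta>0$ and put $b_i=a_2+i\delta$. Split
$\EE\tau=\sum_{n\ge0}\PP(\tau>n)$ at the points $r^{-b_1},\dots,r^{-b_I}$, where
$I$ is the first index with $b_I>a_1$. The first block is at most
$r^{-a_2-\delta}+1$. By \eqref{late}, the block starting at $r^{-b_i}$, $i<I$,
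is at most $r^{-\delta-(b_i+a_2)/2+o(1)}$. The last block is negligible by
\eqref{fixed}. Thus $\EE\tau\le r^{-\delta-(a_1+a_2)/2+o(1)}$ for every
$\delta>0$.

\textbf{\emph{Step 5:}} We prove (4). Let $\xi_n=\log(1/\cW_n)/\log n$ and
$r_i=2^{-i}$. Apply the Borel--Cantelli lemma along $r_i$. By \eqref{fixed}, for
$b>a_1$ we have almost surely $\cW_n\le2n^{-1/b}$ for all large $n$. By
\eqref{early}, for $b<a_3$ we have almost surely $\cW_n\ge\frac12n^{-1/b}$ for
all large $n$. Hence $\liminf\xi_n\ge1/a_1$ and $\limsup\xi_n\le1/a_3$. By (1),
$\xi_n\to1/a_1$ in probability, so the first inequality is an equality.

Finally let $b>a_3$. By (2), the events $\{\tau(r_i)\le r_i^{-b}\}$ have
probabilities bounded away from zero for large $i$. So infinitely many of them
occur with positive probability. Since $\tau(r_i)\ge1/m(2r_i)\to\infty$, we get
$\PP(\limsup\xi_n\ge1/b)>0$. This probability is one by the Hewitt--Savage
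zero--one law.
\end{proof}

\subsection{Proof of Theorem \ref{oneD}}

\begin{proof}
Here $K=[0,1]$. Choose small open intervals $I_i$ centered at $x_i$, with
disjoint closures. Then
\begin{equation}\label{balls}
\nu(B(y,r))\asymp r(|y-x_i|+r)^{k_i}\ \ (y\in\overline{I_i}),\qquad
\nu(B(y,r))\gtrsim r\ \ \big(y\notin\textstyle\bigcup_iI_i\big).
\end{equation}
In particular $m(r)\asymp r^{k_1+1}$.

\textbf{\emph{Step 1:}} We bound $S_j$ from below. If $N<3$, complete the list
$x_1,x_2,x_3$ by other Lebesgue points of $\rho$, so that
$\nu(B(x_i,r))\lesssim r^{k_i+1}$ for $i\le3$. Cutting $K$ at $x_1,\dots,x_j$
gives $j+1$ fixed intervals whose boundary layers have measure
$\lesssim r^{k_j+1}$. Hence $S_j(r)\gtrsim r^{-2k_j-2}$.

\textbf{\emph{Step 2:}} We bound $S_j$ from above. Let $A_0,\dots,A_j$ be
disjoint and nonempty, and let $J$ be the union of the $I_i$ with
$i\le\min(j-1,N)$. Suppose that one of the sets has a boundary point outside
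$J$. By Lemma \ref{basic}(1) and \eqref{balls}, its boundary layer has measure
$\gtrsim r^{k_j+1}$, so its ratio is $\lesssim r^{-2k_j-2}$.

Otherwise each of the at most $j$ components of $K\setminus J$ meets at most one
of the sets. So one set $A$ is contained in $J$. Put $w=\nu(\partial_rA)$. If $A$
meets $I_i$, let $t=\sup\{|x-x_i|:x\in A\cap I_i\}$. One of $x_i\pm t$ is a
boundary point of $A$, and hence $w\gtrsim r(t+r)^{k_i}$. Therefore
$$
\nu(A\cap I_i)\lesssim(t+r)^{k_i+1}\lesssim r^{-2}(t+r)^{1-k_i}w^2
\lesssim r^{-\max\{2,\,k_1+1\}}w^2 .
$$
Summing over $i$ gives $\nu(A)\lesssim r^{-a_j}w^2$.
\end{proof}

Corollary \ref{cor} follows from Theorem \ref{main}, since in that case
$a_j=2k+2$ for $j\le N$ and $a_j=k+1$ for $j>N$.

\subsection{Proof of Theorem \ref{highD}}

\begin{proof}
Here $K=[0,1]^d$, and $|\cdot|$ applied to a subset of $K$ is Lebesgue measure.
The function $\ord$ is upper semicontinuous. So $k_*$ is finite and each
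$\Omega_k$ is open in $K$. Put
$$
M(x)=\sum_{|\alpha|\le k_*}r^{|\alpha|}|\partial^\alpha\rho(x)| .
$$
Then $M\lesssim1$, and $M\gtrsim r^k$ on each compact subset of $\Omega_k$. In
particular $M\gtrsim r^{k_*}$ on $K$.

On bounded sets of $y$, the function $y\mapsto\rho(x+ry)$ differs from its Taylor
polynomial of degree $k_*$ by $O(r^{k_*+1})$ in $C^1$. All norms on polynomials
of that degree are equivalent. So for each fixed $\theta>0$, uniformly in
$x\in K$,
\begin{equation}\label{taylor}
r^{-d}\nu(B(x,\theta r))\asymp\sup_{B(x,\theta r)}\rho\asymp M(x).
\end{equation}
(Near the boundary of the cube all three quantities are comparable to $1$.) The
same argument, for polynomials that vanish at the origin, gives
\begin{equation}\label{grad}
\nu(B(x,3r))\lesssim r\int_{B(x,r)}|\nabla\rho|\qquad\text{if }\rho(x)=0 .
\end{equation}
By \eqref{taylor}, $m(r)\asymp r^{k_*+d}$. At a zero $x_0$ of order $l$, we can
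choose a basis of unit vectors $e_1,\dots,e_d$ with
$\partial_{e_i}^l\rho(x_0)\ne0$ for all $i$. From now on, $k=k_j$.

\textbf{\emph{Step 1:}} We bound $T_j$ from below. If $k=0$, the bound
$T_j\ge1/m$ suffices. If $k\ge1$, take $j+1$ components of $\Omega_{k-1}$. Their
boundaries lie in $\Sigma=\{\ord\ge k\}$. Since $K$ is convex, their boundary
layers lie in $\Sigma^r$. Summing \eqref{grad} over a maximal subset of $\Sigma$
with mutual distances greater than $2r$ gives
$\nu(\Sigma^r)\lesssim r\int_{\Sigma^r}|\nabla\rho|$.

On $\Sigma^r$ we have $0\le\rho\lesssim r^k$. In a small fixed ball about a zero
of order $l$, Rolle's theorem shows that $\rho$ has at most $l$ intervals of
monotonicity on each line with direction $e_i$. So the integral of
$|\partial_{e_i}\rho|$ over the part of $\Sigma^r$ in that ball is
$\lesssim r^k$. Finitely many such balls cover a neighborhood of $\Sigma$. Hence
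$\nu(\Sigma^r)\lesssim r^{k+1}$, and $S_j(r)\gtrsim r^{-2k-2}$.

\textbf{\emph{Step 2:}} For the upper bound, we fix some sets that do not depend
on $r$. Let $x_0$ be a zero of order $l$. By the Malgrange preparation theorem
\cite[Theorem 7.5.5]{Ho}, near $x_0$ the function $\rho$ is the product of a
nonvanishing smooth function and a monic polynomial of degree $l$ in the
coordinate along $e_i$, whose coefficients depend on the other coordinates. So
there are $\delta>0$ and an open ball $O\ni x_0$ such that, for $x\in\overline O$
and $i=1,2$,
\begin{equation}\label{prep}
\rho(x+te_i)\asymp\prod_{s=1}^l|t-z_s|\qquad\text{for }|t|\le3\delta,
\end{equation}
with $z_s=z_s(x,i)\in\mathbb C$. By decreasing first $\delta$ and then $O$, we
can also ensure that $\rho(x+te_i)>0$ for $x\in\overline O$ and
$\delta\le|t|\le2\delta$.

Cover the zero set by finitely many such balls $O$. Let $\Gamma$ consist of
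$K\setminus\bigcup O$ and of all the points $x+te_i$ with $x\in\overline O$,
$\delta\le|t|\le2\delta$ and $i=1,2$. This is a compact subset of $\{\rho>0\}$.
Cover it by finitely many relatively open balls $D$ of $K$ with closures in
$\{\rho>0\}$, and call their union $\Gamma'$.

Join those balls $D$ that lie in the same component of $\Omega_k$ by finite
chains of balls with closures in $\Omega_k$. This produces at most $j$ connected
sets $U$. Each is a finite union of relatively open convex sets, so the $L^1$
Poincar\'e inequality holds on every $U$ and every $D$.

\textbf{\emph{Step 3:}} Let $A_0,\dots,A_j$ be disjoint and nonempty. We look for
one of them, $A$, such that $\nu(A)\lesssim r^{-a_j}w^2$, where
$w=\nu(\partial_rA)$. Let $\kappa>0$ be a small constant. If one of the sets has
$w>\kappa r^{k+1}$, we are done. So assume that $w\le\kappa r^{k+1}$ for all of
them.

For any one of the sets $A$, put $u=(1-2\dist(\cdot,A)/r)_+$ and
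$E=\partial_{r/2}A$. The function $u$ is $2/r$-Lipschitz. Outside $E$ it is
locally constant and equals $\mathbf 1_A$. For $x\in E$ we have
$B(x,r/2)\subset\partial_rA$, so \eqref{taylor} and Fubini's theorem give
$\int_EM\lesssim w$. Hence
$$
|E\cap U|\lesssim r^{-k}w\le\kappa r,\qquad |E\cap D|\lesssim w .
$$
It follows that $\int_U|\nabla u|\lesssim\kappa$. By the Poincar\'e inequality,
$\min(|U\cap A|,|U\setminus A|)\lesssim\kappa$, with a constant independent of
$\kappa$.

At most one of the $j+1$ sets fills more than half of a given $U$, and there are
at most $j$ sets $U$. So we can fix $A$ with $|U\cap A|\lesssim\kappa$ for every
$U$. If $\kappa$ is small, then $u$ vanishes on at least half of every $D$. The
Poincar\'e inequality on $D$ now gives
$\int_Du\lesssim\int_D|\nabla u|\lesssim w/r$, and so
\begin{equation}\label{good}
\nu(A\cap\Gamma')\lesssim w/r .
\end{equation}
If $A$ meets $\Gamma'$, then some $D$ contains a boundary point of $A$, and
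$w\gtrsim r^d$ by Lemma \ref{basic}(1). In all cases, as $k_*\ge1$,
\begin{equation}\label{good2}
\nu(A\cap\Gamma')\lesssim r^{-d-1}w^2\le r^{-d-k_*}w^2 .
\end{equation}

\textbf{\emph{Step 4:}} It remains to estimate $\nu(A\cap O)$. By \eqref{good},
the measure $\omega=\nu|_{\partial_rA}+r\,\nu|_{A\cap\Gamma'}$ has mass
$\lesssim w$. Define $f(x)=r^{-d-1}\omega(B(x,r/2))$ for $x\in\R^d$. For every
affine two-plane $\Pi$, Fubini's theorem gives
\begin{equation}\label{slices}
\int_{\R^d}f\lesssim w/r,\qquad\int_\Pi f\lesssim r^{1-d}w .
\end{equation}
By \eqref{taylor}, $f\gtrsim M/r$ on $E$. Also $f\gtrsim u$ on $\Gamma$, because
$B(x,r/2)\subset(A\cap\Gamma')\cup\partial_rA$ whenever $x\in\Gamma$ and
$u(x)>0$.

For $i=1,2$ let $g_i(x)=\int_\R f(x+te_i)\,dt$. If $x\in A\cap O$, then
$$
1=u(x)\le\frac2r\int_0^{2\delta}\mathbf 1_E(x+te_i)\,dt
+\frac1\delta\int_\delta^{2\delta}u(x+te_i)\,dt .
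$$
Let $t_+$ minimize $M(x+te_i)$ over $[0,2\delta]$. Multiplying the last
inequality by this minimum, we get $M(x+t_+e_i)\lesssim g_i(x)$. In the same way,
$M(x+t_-e_i)\lesssim g_i(x)$ for some $t_-\in[-2\delta,0]$.

Every interval $[t-r,t+r]$ contains a point at distance at least $r/(2l)$ from
all the $z_s$. So \eqref{taylor} and \eqref{prep} show that
$M(x+te_i)\gtrsim\prod_s(|t-z_s|+r)$ for $|t|\le2\delta$. Since
$t_-\le0\le t_+$, every $z\in\mathbb C$ satisfies
$$
(|t_--z|+r)(|t_+-z|+r)\ge r\max(|t_--z|,|t_+-z|)\ge r|z| .
$$
Taking the product over the roots, we obtain $g_i(x)^2\gtrsim r^l\rho(x)$ for
$i=1,2$. Thus $r^l\rho\lesssim g_1g_2$ on $A\cap O$.

The function $g_i$ is constant in the direction $e_i$. So on each plane $\Pi$
parallel to $e_1$ and $e_2$ we have $\int_\Pi g_1g_2\asymp(\int_\Pi f)^2$.
Integrating over these planes and using \eqref{slices},
$$
r^l\,\nu(A\cap O)\lesssim r^{1-d}w\cdot\frac wr=r^{-d}w^2 .
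$$
Since $l\le k_*$, summing over the balls $O$ and adding \eqref{good2} gives
$\nu(A)\lesssim r^{-d-k_*}w^2$. This completes the proof.
\end{proof}

\begin{rem}
Theorem \ref{main} identifies exponents only. Lemmas \ref{racke} and \ref{kmt}
lose powers of $\log(1/r)$, so our argument does not give the exact order of
$\tau(r)$ when $a_2=a_3$. Connectedness of the support is essential. If $K$ has
two components with irrational masses, then $\tau(r)=\infty$ for all small $r$.
\end{rem}

\end{document}
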